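# A SHORT PROOF OF THE LOCAL MINIMALITY OF A LIPSCHITZ EXTREMAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zeidan proved that a Lipschitz extremal satisfying the strengthened Legendre and Jacobi conditions is a strict weak local minimum, and a strict strong one if the strengthened Weierstrass condition also holds. The Lagrangian is measurable in time and $C^2$ in the other variables near the extremal, with a Hessian that is bounded along the extremal and continuous there uniformly in time. We give a short, self-contained proof of this theorem. One linear initial value problem produces the quadratic verification function, and one convexity inequality passes from small velocities to all velocities. No field of extremals, feedback control or implicit function theorem is needed.

## 1. Introduction.

Let $L:[a,b]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ and $x_a,x_b\in\mathbb R^n$. We consider the problem

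$$(P)\qquad \text{minimize } J(x)=\int_a^b L\big(t,x(t),\dot x(t)\big)\,dt$$

among *feasible arcs*, that is, absolutely continuous $x:[a,b]\to\mathbb R^n$ with $x(a)=x_a$ and $x(b)=x_b$. As the formulation presupposes, the integrand is taken to be measurable along the arcs compared. The value $J(x)=+\infty$ is allowed.

Fix a Lipschitz feasible arc $\tilde x$. Its *tube* and *restricted tube* are

$$T(\tilde x;\varepsilon)=\{(t,x):|x-\tilde x(t)|<\varepsilon\},$$

$$RT(\tilde x;\varepsilon)=\{(t,x,u):|x-\tilde x(t)|<\varepsilon,\ |u-\dot{\tilde x}(t)|<\varepsilon\}.$$

An arc $x$ lies in the first if $(t,x(t))$ belongs to it for all $t$, and in the second if $(t,x(t),\dot x(t))$ belongs to it for almost all $t$. We call $\tilde x$ a *strict weak local minimum* if $J(x)>J(\tilde x)$ for all feasible $x\ne\tilde x$ in some restricted tube. It is a *strict strong local minimum* if the same holds in some tube. A tilde over $L$ or one of its derivatives denotes evaluation at $(t,\tilde x(t),\dot{\tilde x}(t))$.

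### 1.1. *Sufficient conditions for a weak local minimum.*

The Euler condition asks for an absolutely continuous function $p$ with

$$(E)\qquad p=\tilde L_u,\quad \dot p=\tilde L_x\quad\text{a.e.}$$

The strengthened Legendre condition asks for $\delta>0$ with

$$(L)'\qquad \tilde L_{uu}\ge\delta I\quad\text{a.e.}$$

Set

$$A=-\tilde L_{uu}^{-1}\tilde L_{ux},\qquad B=\tilde L_{uu}^{-1},\qquad C=\tilde L_{xx}-\tilde L_{xu}\tilde L_{uu}^{-1}\tilde L_{ux}. \tag{1.1}$$

A point $s>a$ is *conjugate* to $a$ if the Jacobi system

$$\dot\eta=A\eta+B\xi,\qquad \dot\xi=C\eta-A^T\xi \tag{1.2}$$

has a nontrivial solution with $\eta(a)=\eta(s)=0$. The strengthened Jacobi condition is

$$(J)'\qquad \text{no point of }(a,b]\text{ is conjugate to }a.$$

Zeidan and Zezza [11] showed that these three conditions give a weak local minimum at a Lipschitz arc, under regularity assumptions that include continuity of the Hessian of $L$ uniformly in $t$. See [10, Theorem 1].

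### 1.2. *Sufficient conditions for a strong local minimum.*

The strengthened Weierstrass condition requires that, for some $\varepsilon>0$ and almost all $t$,

$$(W)'\qquad L(t,x,u)\ge L(t,x,w)+L_u(t,x,w)\cdot(u-w)$$

whenever $(t,x,w)\in RT(\tilde x;\varepsilon)$ and $u\in\mathbb R^n$.

For $\tilde x\in C^1$ and $L\in C^2$, the four conditions together give a strong local minimum. The classical proof builds a field of extremals. Clarke and Zeidan [2] and Loewen [6] used instead a Hamilton–Jacobi inequality, following the method of [9]. Zeidan [10, Theorem 3] extended the result to Lipschitz arcs and to Lagrangians measurable in $t$. Related work includes that of Bonnans, Dupuis and Pfeiffer [1] on optimal control, where the competing controls are bounded. Quittner [7] and Fenucci [3] treat other boundary conditions for smooth data, building on the classical theory.

The purpose of this paper is to simplify the proof of Zeidan's theorem. The argument in [10] has three substantial inputs. A theorem of Reid [8] converts $(J)'$ into a solution of a Riccati equation. An embedding theorem perturbs that solution to obtain a strict inequality. Finally, the implicit function theorem in $L^\infty$ gives an operator, from which a pointwise feedback control maximizing the Hamiltonian is extracted and shown to be continuous uniformly in $t$.

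We replace the first two inputs by a single linear system, in which the same small parameter perturbs both the equation and the initial value. The third we remove altogether, because there is no need to locate the best velocity. For states near $\tilde x(t)$, the modified Lagrangian is larger on a small sphere of velocities than at the centre of that sphere. Condition $(W)'$ then forces it to grow outside the sphere.

Several ingredients are inherited. Completing the square goes back to Legendre and Jacobi, and solving a Riccati equation by a quotient of solutions of a linear system is classical [8], as is perturbing the initial data to remove the singularity at $a$. Our function $G$ is the equivalent Lagrangian of [10], centred at $\tilde x$; see also [2], [6]. Comparison along a ray is a standard device of convexity. For earlier ways of sharpening the Weierstrass inequality by means of nonsingularity, see Hestenes and Reid [5] and the lower bounds of linear growth used in Hestenes' indirect method [4]. The contribution here is to combine these devices, in Steps 1 and 3 below, so that none of the three inputs is required.

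## 2. Statement of the main result.

We assume the following hypothesis $(H)$.

- (i) For some $\varepsilon>0$ and almost all $t$, the function $L(t,\cdot,\cdot)$ is $C^2$ on $\{(x,u):(t,x,u)\in RT(\tilde x;\varepsilon)\}$.
- (ii) $L$ and its first and second derivatives in $(x,u)$ are measurable in $t$ and integrable along $(\tilde x,\dot{\tilde x})$.
- (iii) The Hessian $\nabla^2L=\nabla^2_{(x,u)}L$ is continuous at $(\tilde x,\dot{\tilde x})$ uniformly in $t$. That is, for every $\kappa>0$ there is $\alpha>0$ such that, for almost all $t$, we have $\|\nabla^2L(t,x,u)-\nabla^2\tilde L(t)\|\le\kappa$ whenever $(t,x,u)\in RT(\tilde x;\alpha)$.
- (iv) $\nabla^2\tilde L$ is essentially bounded.

**THEOREM.** *Let $\tilde x$ be a Lipschitz feasible arc satisfying $(H)$, $(E)$, $(L)'$ and $(J)'$. Then $\tilde x$ is a strict weak local minimum for $(P)$. If $(W)'$ also holds, then $\tilde x$ is a strict strong local minimum.*

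*More precisely, there are $\gamma,\rho>0$ such that*

$$J(x)-J(\tilde x)\ \ge\ \gamma\int_a^b\min\big\{|\dot x-\dot{\tilde x}|,\ |\dot x-\dot{\tilde x}|^2\big\}\,dt \tag{2.1}$$

*for every feasible $x$ lying in $RT(\tilde x;\rho)$ in the first case, and in $T(\tilde x;\rho)$ in the second.*

REMARKS. Hypothesis $(H_2)$ of [10] is $(H)$ with the continuity in (iii) required at every pair of functions near $(\tilde x,\dot{\tilde x})$. The theorem therefore contains all of [10, Theorem 3].

Besides Taylor's formula, the proof uses one elementary fact, which follows from Picard iteration and Gronwall's inequality. If $N_0,N_1$ are integrable matrix functions and the initial value $Z(a)$ depends continuously on $\lambda$, then $\dot Z=(N_0+\lambda N_1)Z$ has a unique absolutely continuous solution on $[a,b]$, and this solution is jointly continuous in $(t,\lambda)$.

Section 3 is the complete proof. Sections 4 and 5 are supplements: the first relaxes (iv), and the second shows that the integrand in (2.1) cannot be replaced by the square alone.

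## 3. Proof of the result.

By $(L)'$ and (iv), the matrices $A,B,C$ are essentially bounded, $B$ and $C$ are symmetric, and $B\ge\beta I$ for some $\beta>0$. Statements involving these matrices, $L$ or time derivatives are understood for $t$ outside a fixed null set.

**Step 1. The Riccati equation.** For $\lambda\ge0$, let the $n\times n$ matrices $U,V$ solve

$$\dot U=AU+BV,\qquad \dot V=(C-\lambda I)U-A^TV,\qquad U(a)=\lambda I,\quad V(a)=I. \tag{3.1}$$

Differentiating $U^TV$ gives

$$U^TV(t)=\lambda I+\int_a^t\big[V^TBV+U^T(C-\lambda I)U\big]\,ds. \tag{3.2}$$

In particular, $U^TV$ is symmetric.

We claim that $U$ is invertible on all of $[a,b]$ when $\lambda>0$ is small. As $(t,\lambda)\to(a,0)$ we have $(U,V)\to(0,I)$. Since $B\ge\beta I$ and $C$ is bounded, there is $\tau\in(0,b-a)$ such that the integrand in (3.2) is positive semidefinite on $[a,a+\tau]$ for all small $\lambda$. On that interval $U^TV\ge\lambda I$, so $U$ is invertible if $\lambda>0$.

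On $[a+\tau,b]$, the matrix $U$ is invertible when $\lambda=0$. Indeed, if $U(s)z=0$ with $z\neq0$, then the solution $(Uz,Vz)$ of (1.2) makes $s$ conjugate to $a$, contrary to $(J)'$. By continuity, $U$ stays invertible on this compact interval for small $\lambda$. This proves the claim.

Fix such a $\lambda>0$ and put $Q=-VU^{-1}$. This matrix function is Lipschitz, and it is symmetric because $U^TQU=-U^TV$ is. Differentiating $QU=-V$ and using (3.1), we obtain

$$\dot Q+QA+A^TQ+C=QBQ+\lambda I. \tag{3.3}$$

**Step 2. Small velocities.** Define

$$G(t,y,v)=L(t,\tilde x+y,\dot{\tilde x}+v)-\tilde L-\tilde L_x\cdot y-\tilde L_u\cdot v+Qy\cdot v+\tfrac12\dot Qy\cdot y .$$

Let $x=\tilde x+h$ be feasible. By $(E)$, the last four terms, evaluated at $(y,v)=(h,\dot h)$, form the derivative of $\frac12Qh\cdot h-p\cdot h$. This function is absolutely continuous and vanishes at $a$ and $b$. Hence

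$$J(x)-J(\tilde x)=\int_a^bG(t,h,\dot h)\,dt \tag{3.4}$$

whenever either side is defined, and in particular whenever the integrand on the right is nonnegative.

The function $G(t,\cdot,\cdot)$ and its gradient vanish at the origin. Let $q$ be the quadratic form of its Hessian there, and put $K=A-BQ$. By (1.1) and then (3.3),

$$\begin{aligned}
q(t,y,v)&=\tilde L_{uu}(v-Ay)\cdot(v-Ay)+2Qy\cdot v+(C+\dot Q)y\cdot y\\
&=\tilde L_{uu}(v-Ay)\cdot(v-Ay)+2Qy\cdot(v-Ay)+QBQy\cdot y+\lambda|y|^2\\
&=\tilde L_{uu}(v-Ky)\cdot(v-Ky)+\lambda|y|^2 .
\end{aligned}$$

Since $K$ is bounded, $(L)'$ gives a constant $c>0$, independent of $t$, with $q\ge4c(|y|^2+|v|^2)$.

The Hessians of $G$ and $L$ at corresponding points differ by a matrix depending only on $t$. By (iii) and Taylor's formula, there is therefore $r$ with $0<r<\min\{1,\varepsilon\}$ such that $|G-\frac12q|\le c(|y|^2+|v|^2)$ for $|y|,|v|\le r$. Put $M=c+\frac12\big(\lambda+\|K^T\tilde L_{uu}K\|_\infty\big)$. Then

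$$G(t,y,v)\ge c|v|^2\quad\text{and}\quad G(t,y,0)\le M|y|^2\qquad\text{for }|y|,|v|\le r. \tag{3.5}$$

By (3.4), the first inequality proves (2.1) on $RT(\tilde x;r)$, with $\gamma=c$.

**Step 3. Large velocities.** Assume $(W)'$. We may suppose that it holds with the same $\varepsilon$ as (i). Put $\rho=r\sqrt{c/(2M)}<r$. Given $|y|<\rho$ and $|v|>r$, set $\theta=r/|v|$ and $w=\theta v$, so that $|w|=r$.

The function $G(t,y,\cdot)$ differs from $L(t,\tilde x+y,\dot{\tilde x}+\cdot)$ by an affine function. By $(W)'$, it thus has an affine minorant that agrees with it at $w$. Since $w=\theta v+(1-\theta)0$, this and (3.5) give

$$cr^2\ \le\ G(t,y,w)\ \le\ \theta\,G(t,y,v)+(1-\theta)\,G(t,y,0)\ \le\ \theta\,G(t,y,v)+\tfrac12cr^2 .$$

Hence $G(t,y,v)\ge\frac12cr|v|$. Combining this with (3.5), we get

$$G(t,y,v)\ge\tfrac12cr\min\{|v|,|v|^2\}\qquad\text{for }|y|<\rho\text{ and all }v\in\mathbb R^n .$$

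By (3.4), inequality (2.1) holds on $T(\tilde x;\rho)$, with $\gamma=\frac12cr$.

In both cases the minimum is strict, because the right side of (2.1) vanishes for a feasible $x$ only if $x=\tilde x$. ∎

## 4. Appendix.

It is remarked in [10] that the weak conclusion also holds under the assumptions of Theorem 1 of that paper. Those assumptions imply (i)–(iii) and the boundedness of $\tilde L_{ux}$, but they allow $\tilde L_{xx}$ and $\tilde L_{uu}$ to be merely integrable. With one change, the proof above gives both conclusions in that setting.

**PROPOSITION.** *The theorem remains true if (iv) is replaced by the assumption that $\tilde L_{ux}$ is essentially bounded.*

PROOF. Now $A$ is bounded, $0<B\le\delta^{-1}I$, and $C$ is integrable. In Step 1, only the invertibility of $U$ near $a$ needs a different argument. Put $\Gamma=\int_a^b(\|C\|+1)\,dt$, and choose $\tau\in(0,b-a)$ with $\tau\|A\|_\infty\le\frac12$ and $4\tau\Gamma\le\delta$.

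Suppose that $0<\lambda\le1$, $t\in[a,a+\tau]$ and $U(t)z=0$. Set

$$\eta=Uz,\qquad \xi=Vz,\qquad m=\max_{[a,t]}|\eta|,\qquad e=\int_a^tB\xi\cdot\xi\,ds .$$

We have $\eta(t)=0$, $\dot\eta=A\eta+B\xi$ and $|B\xi|^2\le\delta^{-1}B\xi\cdot\xi$. The Cauchy–Schwarz inequality gives $m\le\frac12m+\sqrt{\tau e/\delta}$, and so $\Gamma m^2\le e$. By (3.2),

$$0=\eta(t)\cdot\xi(t)\ \ge\ \lambda|z|^2+e-\Gamma m^2\ \ge\ \lambda|z|^2 .$$

Thus $z=0$, and $U(t)$ is invertible.

The rest of Step 1 gives a symmetric, absolutely continuous solution $Q$ of (3.3), which suffices for (3.4). The matrices $K=A-BQ$ and $\tilde L_{uu}K=-\tilde L_{ux}-Q$ are bounded, so we still have $c>0$ and $M<\infty$. Steps 2 and 3 apply as written. ∎

## 5. Example.

Let $\varphi:[0,1]\to\mathbb R$ be any Lipschitz function. Take $x_a=\varphi(0)$, $x_b=\varphi(1)$ and

$$L(t,x,u)=\sqrt{1+(u-\dot\varphi(t))^2}-\tfrac12\big(x-\varphi(t)\big)^2 .$$

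For $\tilde x=\varphi$, conditions $(H)$, $(E)$ and $(L)'$ hold, with $p=0$, $A=0$, $B=1$ and $C=-1$. The Jacobi system reduces to $\ddot\eta+\eta=0$, so $(J)'$ holds because $\sin t\neq0$ on $(0,1]$. Convexity in $u$ gives $(W)'$. By the theorem, $\varphi$ is a strict strong local minimum.

The feasible arcs $x_k=\varphi+k^{-1}\sin(\pi k^2t)$, $k=1,2,\dots$, converge uniformly to $\varphi$. They satisfy

$$J(x_k)-J(\varphi)\le\int_0^1|\dot x_k-\dot\varphi|\,dt=2k,\qquad \int_0^1|\dot x_k-\dot\varphi|^2\,dt=\tfrac12\pi^2k^2 .$$

So in the strong case, the integrand in (2.1) cannot be replaced by $|\dot x-\dot{\tilde x}|^2$.

## REFERENCES

1. J. F. Bonnans, X. Dupuis and L. Pfeiffer, *Second-order sufficient conditions for strong solutions to optimal control problems*, ESAIM Control Optim. Calc. Var. **20** (2014), 704–724.

2. F. H. Clarke and V. Zeidan, *Sufficiency and the Jacobi condition in the calculus of variations*, Can. J. Math. **38** (1986), 1199–1209.

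3. M. Fenucci, *A complete theory of local minimizers for periodic variational problems*, arXiv:2610.39811 (2026).

4. M. R. Hestenes, *Calculus of variations and optimal control theory*. Wiley, New York, 1966.

5. M. R. Hestenes and W. T. Reid, *A note on the Weierstrass condition in the calculus of variations*, Bull. Amer. Math. Soc. **45** (1939), 471–473.

6. P. D. Loewen, *Second-order sufficiency criteria and local convexity for equivalent problems in the calculus of variations*, J. Math. Anal. Appl. **146** (1990), 512–522.

7. P. Quittner, *Necessary and sufficient conditions for one-dimensional variational problems with applications to elasticity*, Electron. J. Qual. Theory Differ. Equ. (2024), No. 11, 1–36.

8. W. T. Reid, *Ordinary differential equations*. Wiley, New York, 1971.

9. V. Zeidan, *Sufficient conditions for the generalized problem of Bolza*, Trans. Amer. Math. Soc. **275** (1983), 561–586.

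10. V. Zeidan, *Local minimality of a Lipschitz extremal*, Can. J. Math. **44** (1992), 436–448.

11. V. Zeidan and P. Zezza, *The Jacobi necessary and sufficient condition for Lipschitz extrema*, Boll. Un. Mat. Ital. B (7) **4** (1990), 275–284.
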